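\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{example}{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cov}{\operatorname{Cov}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\Id}{\operatorname{Id}}
\newcommand{\groups}{\mathcal{G}}
\newcommand{\wt}{\widetilde}

\title{Identifying Independent Components under Group-Wise\\ Stationary Noise by Comparing Matrix Entries}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the identifiability theorem for coroICA, the confounding-robust independent component analysis of Pfister, Weichwald, B\"uhlmann and Sch\"olkopf. The original proof imports a uniqueness theorem for joint diagonalization. We instead move one factor across a matrix equation and read off two entries. The argument needs no whitening, eigendecomposition or dimension count. It treats variance signals and time-dependence signals together, and it lets the lag depend on the pair of sources.
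\end{abstract}

\section{Introduction}

Independent component analysis (ICA) seeks to recover independent sources from linear mixtures of them. In applications such as electroencephalography, the mixtures also contain noise that is correlated across sensors and over time, and that differs between subjects. \citet{pfister2019} describe such data by the model
\[
  X_i=A\cdot S_i+H_i,
\]
in which the sources $S$ are non-stationary and the confounding $H$ is stationary within known groups of observations. Their main result (Theorem~1) says that $A$ is determined up to the order and scale of its columns, provided that no two sources change in proportion to each other.

The reason can be given in a few lines. Differences of (auto-)covariance matrices within a group do not involve $H$. Two mixing matrices $A$ and $\wt A$ for the same data therefore satisfy $AD_tA^\top=\wt A\wt D_t\wt A^\top$, where $t$ indexes the differences and $D_t,\wt D_t$ are diagonal. With $B=\wt A^{-1}A$ and $C=(B^\top)^{-1}$, this reads
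\begin{equation}\label{eq:idea}
  BD_t=\wt D_tC,\qquad\text{that is,}\qquad B_{rj}\,(D_t)_{jj}=C_{rj}\,(\wt D_t)_{rr}.
\end{equation}
All sources $j$ with $B_{rj}\neq0$ thus change in proportion to the same sequence $((\wt D_t)_{rr})_t$. There can be only one such source for each row $r$, so $B$ is a rescaled permutation matrix.

\subsection{Relation to Existing Work}

We take the removal of the noise by differencing from \citet{pfister2019}; for covariance matrices it appears earlier in \citet{rothenhausler2015}. What remains is to show that a joint diagonalizer is unique. Pfister et al.\ quote this from \citet[Theorem~1]{kleinsteuber2013}; see also \citet[Theorem~2.3]{afsari2008}. The criterion is well known, and our concern is only its proof. We review the three elementary routes known to us and compare them in Table~\ref{tab:proofs}.

\subsubsection{Proofs based on Eigendecomposition}

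The classical route goes back to the work of Jennrich and Harshman on three-way arrays \citep{harshman1970,harshman1972}; see also \citet{leurgans1993}. One forms two linear combinations $M_1,M_2$ of the matrices $AD_tA^\top$ and shows that, for generic coefficients, $M_2$ is invertible and $M_1M_2^{-1}$ has distinct eigenvalues. The columns of $A$ are then identified as its eigenvectors.

\subsubsection{Proofs based on Whitening}

If one of the matrices is positive definite, the sources can be scaled so that $B$ is orthogonal. Then $BD_t=\wt D_tB$, and one compares entries. \citet[Lemma~1]{milunovich2026} gives a concise account and traces the argument to \citet[Proposition~1]{lanne2010}. For uniqueness after whitening in source separation, see \citet[Theorem~2]{belouchrani1997}. The comparison of entries in \eqref{eq:idea} is the same device. The whitening step, however, is not available for coroICA, because it can happen that no linear combination of the differences is positive definite (Example~\ref{ex:traceless}). Our observation is that this step can be omitted: the matrix to the right of $\wt D_t$ need not equal $B$, as long as it does not depend on $t$.

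\subsubsection{Proofs based on Orthogonal Complements}

The simplest earlier proof we know that applies to arbitrary differences is that of \citet[Appendix~A]{rothenhausler2015}. In our notation, let $b_1,\dots,b_d$ be the rows of $B$, written as column vectors. Each $D_tb_r$ is orthogonal to the $d-1$ linearly independent vectors $b_s$ with $s\neq r$. Counting dimensions, $D_tb_r$ and $D_{t'}b_r$ are collinear for each pair $t,t'$. Eliminating the resulting constants of proportionality shows that two nonzero coordinates of $b_r$ would force the $2\times2$ minors of the corresponding source changes to vanish.

Like that proof, ours shows that each row of $B$ has a single nonzero entry, and the two are related: the line containing the vectors $D_tb_r$ is spanned by row $r$ of $C$. Identity~\eqref{eq:idea} reaches the conclusion without the orthogonal complement, the pairs $t,t'$ or the elimination, since it displays the sequence to which the source changes are proportional.

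\begin{table}[t]
\centering\small
\begin{tabular}{lp{7.2cm}l}
\textbf{route} & \textbf{steps after differencing} & \textbf{extra requirement}\\\hline
eigendecomposition & choose generic combinations; check invertibility; separate eigenvalues; match eigenvectors & none\\
whitening & normalize; show that $B$ is orthogonal; multiply by $B$; compare entries & a definite combination\\
orthogonal complement & derive orthogonality; count dimensions; compare pairs of matrices; eliminate constants & none\\\hline
this note & multiply by $(B^\top)^{-1}$; compare entries & none
\end{tabular}
\caption{Elementary routes to the uniqueness of the mixing matrix.}
\label{tab:proofs}
\end{table}

\subsection{Our Contribution}

The theorem is due to \citet{pfister2019}. This note contributes the following.
\begin{itemize}
\item We prove it from the model equation, using only bilinearity of the covariance and the multiplication and inversion of matrices.
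\item One argument covers both signal types and lags that vary with the pair of sources. The sources of the competing model need not satisfy any signal assumption.
\item We state two conventions for lagged covariances that the original derivation uses, and show that the theorem is false without either of them.
\end{itemize}

\section{Methodology}\label{sec:model}

We work in the model of \citet[Section~2]{pfister2019}. Let $S=(S_i)_{i=1}^n$ and $H=(H_i)_{i=1}^n$ be independent $\R^d$-valued processes with finite second moments, such that $S_i$ has independent components $S_i^1,\dots,S_i^d$ for every $i$. For an invertible $A\in\R^{d\times d}$, one observes
\begin{equation}\label{eq:model}
  X_i=A\cdot S_i+H_i,\qquad i\in\{1,\dots,n\}.
\end{equation}
A partition $\groups$ of $\{1,\dots,n\}$ into groups is fixed throughout.

\begin{assumption}[group-wise stationary confounding]\label{as:noise}
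The restriction of $H$ to each group $g\in\groups$ is weakly stationary.
\end{assumption}

We call $(l,k)$ a \emph{within-group pair} if $l$ and $k$ lie in the same group. For such a pair, a lag $0\le\tau<\min(l,k)$ and a process $Y$, write
\[
  \Delta^\tau_{l,k}(Y):=\cov(Y_l,Y_{l-\tau})-\cov(Y_k,Y_{k-\tau}).
\]
Stationarity of the noise and independence of the source components enter only through
\begin{equation}\label{eq:facts}
  \text{(a)}\quad\Delta^\tau_{l,k}(H)=0,\qquad\qquad
  \text{(b)}\quad\Delta^\tau_{l,k}(S)\text{ is diagonal}.
\end{equation}

\paragraph{Variance signal}
Here $\tau=0$. Property (a) follows from Assumption~\ref{as:noise}, and (b) holds because independent components are uncorrelated.

\paragraph{Time-dependence signal}
Here $\tau\geq1$, and we read the model as Pfister et al.\ do when they derive their equation~(7). First, stationarity means that $\cov(H_i,H_{i-\tau})$ takes one value as $i$ ranges over a group. This gives (a). The convention matters only if a lagged index falls outside the group, and we need it only for the pairs and lags in Assumption~\ref{as:td} below. Second, distinct sources are also uncorrelated at different times, as they are when $S^1,\dots,S^d$ are independent processes. This gives (b). Supplement~\ref{sec:complementary} shows that neither convention can be dropped.

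\subsection{Motivating Example}

Differences of covariance matrices need not be definite or invertible, even when they identify $A$. This is why a proof without normalization is useful.

\begin{example}[constant total variance]\label{ex:traceless}
Take $d=n=3$ and a single group. Let the source variances at the three times be $(2,2,2)$, $(3,2,1)$ and $(2,3,1)$. Then
\[
  \Delta^0_{2,1}(S)=\diag(1,0,-1),\quad
  \Delta^0_{3,1}(S)=\diag(0,1,-1),\quad
  \Delta^0_{3,2}(S)=\diag(-1,1,0).
\]
No two sources change proportionally, so Theorem~\ref{thm:main} below applies. Yet each difference is singular, and every linear combination has trace zero and hence is not positive definite. Whitening with $\cov(X_i)$ is no substitute, since that matrix contains the unknown noise covariance.
\end{example}

\subsection{Identifiability}

Given a lag $\tau$ and three within-group pairs $(l_t,k_t)$, $t=1,2,3$, whose groups may or may not coincide, define the \emph{profile} of source $j$ as
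\begin{equation}\label{eq:profile}
  z_j:=\Big(\cov\big(S^j_{l_t},S^j_{l_t-\tau}\big)-\cov\big(S^j_{k_t},S^j_{k_t-\tau}\big)\Big)_{t=1,2,3}\in\R^3.
\end{equation}
The two signal assumptions of \citet{pfister2019} ask for profiles that are nonzero and not collinear, that is, linearly independent.

\begin{assumption}[variance signal]\label{as:var}
For any two distinct sources $p,q$ there are three within-group pairs for which, at lag $\tau=0$, the profiles $z_p$ and $z_q$ are linearly independent.
\end{assumption}

\begin{assumption}[time-dependence signal]\label{as:td}
For any two distinct sources $p,q$ there are three within-group pairs and a lag $\tau\geq1$ for which the profiles $z_p$ and $z_q$ are linearly independent.
\end{assumption}

\begin{theorem}[identifiability of the mixing matrix; Pfister et al., 2019]\label{thm:main}
Let $(A,S,H)$ and $(\wt A,\wt S,\wt H)$ both follow model~\eqref{eq:model} and Assumption~\ref{as:noise}. Suppose that the observed processes $X$ and $\wt X$ have the same distribution, or merely the same covariances and auto-covariances. If $S$ satisfies Assumption~\ref{as:var} or Assumption~\ref{as:td}, then $\wt A$ is obtained from $A$ by permuting and rescaling columns.
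\end{theorem}

\begin{proof}
See Supplement~\ref{sec:proof}.
\end{proof}

\section{Conclusion}

Once the confounding has been removed by differencing, identifiability for coroICA can be read from the entries of $BD_t=\wt D_tC$. A diagonal factor on the right scales columns, and one on the left scales rows. Two sources that share a row of $B$ must therefore have proportional profiles, which is exactly what the signal assumptions exclude.

\appendix
\section*{Supplementary material}

\section{Identifiability Proof}\label{sec:proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Put $B:=\wt A^{-1}A$ and $C:=(B^\top)^{-1}$. Suppose that some row $r$ of $B$ has two nonzero entries $B_{rp}$ and $B_{rq}$ with $p\neq q$. Take the lag and the three pairs that Assumption~\ref{as:var} or~\ref{as:td} provides for $p,q$. Write $\Delta_t:=\Delta^\tau_{l_t,k_t}$, and let $z_j$ and $\wt z_j$ be the corresponding profiles \eqref{eq:profile} of $S$ and $\wt S$.

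In both models the sources are independent of the noise, and the noise cancels by (\ref{eq:facts}a). Hence
\[
  A\,\Delta_t(S)\,A^\top=\Delta_t(X)=\Delta_t(\wt X)=\wt A\,\Delta_t(\wt S)\,\wt A^\top .
\]
Multiplying by $\wt A^{-1}$ on the left and by $(A^\top)^{-1}$ on the right gives
\[
  B\,\Delta_t(S)=\Delta_t(\wt S)\,C,\qquad t=1,2,3.
\]
By (\ref{eq:facts}b), $\Delta_t(S)$ and $\Delta_t(\wt S)$ are diagonal. The $(r,p)$ and $(r,q)$ entries of these three equations therefore say that
\[
  B_{rp}\,z_p=C_{rp}\,\wt z_r\qquad\text{and}\qquad B_{rq}\,z_q=C_{rq}\,\wt z_r .
\]
So $z_p$ and $z_q$ are both multiples of $\wt z_r$, which contradicts their linear independence.

Thus each row of $B$ has at most one nonzero entry. Being invertible, $B$ has no zero column, so it has exactly one nonzero entry in each row and in each column. Since $A=\wt AB$, the theorem follows.
\end{proof}

\section{Complementary Material}\label{sec:complementary}

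This section is not used in the proof. It shows that the time-dependence case of Theorem~\ref{thm:main} fails if either convention of Section~\ref{sec:model} is dropped, even when both models satisfy Assumption~\ref{as:td}.

Let $d=2$ and $n=6$. Let the twelve variables $S_i^j$ be jointly Gaussian with mean zero and variance one, and uncorrelated except that
\[
  \cov(S^1_5,S^1_2)=\cov(S^2_6,S^2_3)=\tfrac12 .
\]
The processes $S^1$ and $S^2$ are independent. At lag $3$, the pairs $(5,4)$, $(6,4)$, $(6,5)$ give the linearly independent profiles $z_1=\frac12(1,0,-1)$ and $z_2=\frac12(0,1,1)$. Let $Q$ be the rotation by $30^\circ$, which is not a rescaled permutation matrix.

\begin{example}[lags that leave the group]
Take the groups $\{1,2,3\}$ and $\{4,5,6\}$, and let $S'$ be an independent copy of $S$. The process $X=S+QS'$ arises both from $(\Id,S,QS')$ and from $(Q,S',S)$. In each model the sources are independent processes that satisfy Assumption~\ref{as:td}, and the noise is iid standard normal within each group. Only (\ref{eq:facts}a) fails, at a lag that reaches from one group into the other.
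\end{example}

\begin{example}[independence at equal times only]
Take a single group and put $\wt S:=Q^\top S$. The process $X=S$ arises both from $(\Id,S,0)$ and from $(Q,\wt S,0)$. Each $\wt S_i$ is standard normal and so has independent components. The profiles $\wt z_1=\frac14(3z_1+z_2)$ and $\wt z_2=\frac14(z_1+3z_2)$ are linearly independent, so $\wt S$ also satisfies Assumption~\ref{as:td}. Only (\ref{eq:facts}b) fails, because the two components of $\wt S$ are correlated at lag $3$.
\end{example}

\end{document}
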